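# SPAN-TRIM: HOW MUCH DOES L1 REGULARIZATION PRUNE A DEEP NETWORK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with an $\ell_1$ penalty is one of the simplest ways to prune a deep neural network (DNN). For a linear model on $N$ generic samples it leaves at most $N$ weights per output, and the same count has been derived for ReLU networks under regularity hypotheses on the solution. We study what the penalty achieves without such hypotheses, and show that: (a) for any data, loss, depth, width and regularization strength, every global minimizer has $O(N^{3/2}\log N)$ active neurons in each hidden layer, and $O(N^{5/2}\log N)$ connections into that layer suffice; (b) both orders, including the logarithm, are attained at every depth when there are enough outputs, and even with one output $\Omega(N^2)$ connections can survive, on an open set of data sets; (c) a polynomial-time procedure, Span-Trim, brings any given network down to the sizes in (a) without changing its training outputs or increasing its $\ell_1$ norm.

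## 1 INTRODUCTION

A theory of pruning should say how large a network remains once the pruning objective has been solved. For the $\ell_1$ penalty this question was taken up in Deep-Trim (Anonymous). That paper extends the LASSO argument (Tibshirani (2013)) to show that a stationary point has at most $NK$ non-zero weights per layer, where $K$ is the number of outputs. It assumes that the point lies on a single linear piece of the network and that the Jacobian there is in general position. Both assumptions concern the unknown solution, and an optimizer is free to place ReLU kinks exactly on training samples.

Without these assumptions, Carathéodory's theorem gives each neuron at most $N$ parents. This bounds the width at distance $s$ from the output by $KN^{s}$, and we know of no better published bound for the entrywise $\ell_1$ penalty. Bounds exponential in the depth also appear in the representer theorems for related $\ell_1$-type norms (Bartolucci et al. (2024); Nakhleh and Nowak (2026)). Weight decay is better understood: width $O(N^2)$ suffices at any depth (Jacot et al. (2022); Shenouda et al. (2024); Ongie and Parhi (2026)), and $N^2/4$ can be necessary (Jacot et al. (2022)). The available guarantee for the sparsity-inducing penalty is thus weaker than the one for weight decay. Other work obtains the sparsest shallow interpolants from $\ell_p$ path penalties with small $p$ (Nakhleh and Nowak (2025)), or prunes a trained network by convex programming (Aghasi et al. (2017)), integer programming (Serra et al. (2020)) or ellipsoid-based sampling (Tukan et al. (2022)).

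In this work we determine the worst-case size of a hidden layer under $\ell_1$ regularization, up to absolute constants. There are two findings: (a) the width is $\Theta(N^{3/2}\log N)$ at every depth, polynomially smaller than under weight decay; (b) the number of incoming connections is $\Theta(N^{5/2}\log N)$, and the count $NK$ fails by an unbounded factor whenever $K=o(N^{3/2}\log N)$.

The upper bound uses three known tools: rescaling of homogeneous neurons (Neyshabur et al. (2015)), Maurey's sampling argument (Pisier (1981)), and volumetric spanners (Hazan et al. (2014)). Its main difficulty is that the neurons of a layer can have arbitrarily different magnitudes. The lower bound embeds a random matrix factorization problem into a ReLU network.

## 2 PROBLEM FORMULATION

Let $X^{(0)}=X$ be an $N\times K^{(0)}$ input matrix. We consider networks of depth $J\ge2$,
$$X^{(j)}=[X^{(j-1)}W^{(j)}]_+\quad(1\le j<J),\qquad X^{(J)}=X^{(J-1)}W^{(J)},$$
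where $W^{(j)}$ is $K^{(j-1)}\times K^{(j)}$ and $K^{(J)}=K$. Let $\|W\|_1$ be the sum of the absolute values of all weights. For $\lambda>0$ the pruning objective is
$$\min_W\ \lambda\|W\|_1+L(X^{(J)}(W),Y).\tag{1}$$

The *activation* of a neuron is its column of $X^{(j)}$, and its *fan-in* is its number of non-zero incoming weights. A hidden neuron is *active* if a non-zero weight is attached to it. We write $m_j$ for the number of active neurons in layer $j$, with $m_J:=K$, and $r_j:=\operatorname{rank}X^{(j)}\le N$. Logarithms are to base 2.

**Definition 1** ($\ell_1$-Minimal Network). *$W$ is $\ell_1$-minimal if no network with the same architecture and the same output $X^{(J)}$ has smaller $\ell_1$ norm.*

Every global minimizer of (1) is $\ell_1$-minimal, whatever the loss and $\lambda$.

**Balance.** Multiplying the incoming weights of a hidden neuron by $t>0$ and dividing its outgoing weights by $t$ preserves the output. Hence each hidden neuron of an $\ell_1$-minimal network is *balanced*: its incoming and outgoing weights have equal $\ell_1$ norm. An active neuron also has non-zero activation, since otherwise it could be deleted.

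## 3 SPAN-TRIM: THEORY

For a sufficiently large absolute constant $C_0$, define
$$B(r,k):=C_0\,r\,\min\{r^{1/2},k^{1/3}\}\,\log(2r),\qquad B(0,k):=0 .$$

**Theorem 1** (Size of $\ell_1$-Minimal Networks). *Let $W$ be $\ell_1$-minimal.*

*(a) For $1\le j<J$ we have $m_j\le B(r_j,m_{j+1})\le C_0N^{3/2}\log(2N)$.*

*(b) For $j\ge2$, every neuron of layer $j$ has fan-in at most $r_{j-1}$, so $nnz(W^{(j)})\le Nm_j$. This also holds for $j=1$ for Lebesgue-almost every $X$. For every $X$, it holds after replacing $W^{(1)}$ by a matrix with the same norm and the same product $XW^{(1)}$.*

The proof rests on the following lemma, which is proved in Section 4.

**Lemma 1** (Trimming One Layer). *Let $h_1,\dots,h_m$ be non-zero vectors spanning a space of dimension $r$. Let $b_1,\dots,b_m\in\mathbb R^k$ be non-zero, and put $\phi_u:=\|b_u\|_1$. If $m>B(r,k)$, then there are $t_u\ge0$ and $b'_u\in\mathbb R^k$, both zero for at least one $u$, such that*
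$$\sum_u t_uh_ub_u'^{\,T}=\sum_u h_ub_u^T,\qquad \sum_u\big(t_u\phi_u+\|b'_u\|_1\big)<2\sum_u\phi_u .\tag{2}$$

*Proof of Theorem 1.* (a) Let $h_u$ and $b_u\in\mathbb R^{m_{j+1}}$ be the activations and outgoing weights of the active neurons in layer $j$. By balance, neuron $u$ has incoming norm $\phi_u$. If (a) fails, apply Lemma 1, multiply the incoming weights of $u$ by $t_u$, and replace $b_u$ by $b'_u$. By (2), layer $j+1$ is unchanged and the norm decreases, a contradiction.

(b) Let $w$ be a column of $W^{(j)}$ with more than $r_{j-1}$ non-zero entries. There is $\delta\neq0$, supported on the support of $w$, with $X^{(j-1)}\delta=0$. The norm $\|w+t\delta\|_1$ is affine in $t$ until an entry vanishes, so by minimality it is constant on that interval. The perturbed network is therefore also $\ell_1$-minimal. For $j\ge2$ this is impossible, because any parent $u$ with $\delta_u\ne0$ has lost its balance. For $j=1$ we move until an entry vanishes and repeat, which gives the replacement.

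The almost-everywhere statement is the usual LASSO argument. A column $w$ of $W^{(1)}$ minimizes $\|w\|_1$ given $Xw$, so $X_S^Tg=\operatorname{sign}(w_S)$ for some $g\in\mathbb R^N$, where $S$ is its support. If $|S|>N$, some $N+1$ columns of $X$, extended by a row of signs, form a singular matrix. Such $X$ form a null set. □

Part (a) uses only positive homogeneity. It therefore also covers leaky ReLU and penalized biases. It covers convolution channels too, if $N$ is multiplied by the number of spatial positions and $b_u$ lists all filter entries leaving channel $u$.

For the converse, put
$$\mu(N,K):=N\min\big\{K^{1/3}\log^{2/3}(2K),\ N^{1/2}\log(2N)\big\},\qquad M:=\lceil B(N,\infty)\rceil .$$

**Theorem 2** (Dense Global Minimizers). *There is an absolute constant $c>0$ such that, for all $J\ge2$, $K\ge1$ and $N\ge16$, some data set with $N$ samples and $K$ outputs has the following property. Take the squared loss, any sufficiently small $\lambda>0$, and any hidden widths that are at least $M$. Then every global minimizer of (1) has a hidden layer with at least $c\,\mu(N,K)$ neurons of fan-in at least $cN$. For each such $\lambda$, the same holds for all data sets in a neighborhood of this one.*

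The proof is in Section 5.

**Corollary 1** (Worst-Case Size). *For sufficiently wide architectures, the worst-case size of a hidden layer in the sparsest global minimizer of (1) is given by Table 1.*

| Depth | Outputs | Active neurons | Incoming connections |
|---|---|---|---|
| every $J\ge2$ | $K\ge N^{3/2}\log(2N)$ | $\Theta(N^{3/2}\log N)$ | $\Theta(N^{5/2}\log N)$ |
| $J=2$ | $K\le N^{3/2}$ | $\tilde\Theta(NK^{1/3})$ | $\tilde\Theta(N^2K^{1/3})$ |
| $J=2$ | $K=1$ | $\Theta(N)$ | $\Theta(N^2)$ |

Table 1: Constants are absolute, and $\tilde\Theta$ hides one factor $O(\log N)$.

*Proof.* Combine Theorems 1 and 2. For the last row use $m_1\le nnz(W^{(2)})\le N$. □

A global minimizer of (1) also minimizes each layerwise objective of Deep-Trim. So for $K=o(N^{3/2}\log N)$ and large $N$, the hypotheses of the Deep-Trim theorem fail in some layer of every global minimizer, on an open set of data sets. In particular, they do not follow from genericity of the data.

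## 4 SPAN-TRIM: ALGORITHMS

**Volumetric spanners.** We use Theorem 1.1 of Hazan et al. (2014), which builds on John's theorem and Batson et al. (2012); see also Barvinok (2014).

*Let a finite family $(v_u)$ span a space $E$ of dimension $d$. One can find in polynomial time a list $S$ of at most $12d$ indices, repetitions allowed, such that*
$$|x|_S:=\min\Big\{\|\alpha\|_2:\ x=\sum_{u\in S}\alpha_uv_u\Big\}$$
*satisfies $|v_u|_S\le1$ for all $u$.*

We call $S$ a *spanner*. The function $|\cdot|_S$ is a Euclidean norm on $E$. Each $x\in E$ is a combination of the spanner vectors with coefficients of $\ell_1$ norm at most $\sqrt{12d}\,|x|_S$.

The exponent $3/2$ can be read off from this. Suppose $m$ neurons have unit norms. Amplifying a spanner by a factor $t$ and routing everything through it costs $O(Nt+m\sqrt N/t)$. For the best $t$ this is below $m$ once $m\gg N^{3/2}$.

*Proof of Lemma 1.* We call $\sum_u(t_u\phi_u+\|b'_u\|_1)$ the *cost*. Indices not mentioned below keep $t_u=1$ and $b'_u=b_u$.

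**Step 1: finding a crowded scale.** Let $S_1$ be a spanner of $(h_u/\phi_u)$ with norm $p$, and let $S_2$ be a spanner of $(h_u)$ with norm $q$. Then $p(h_u)\le\phi_u$ and $q(h_u)\le1$. Diagonalize the two norms simultaneously:
$$q(x)^2=\sum_{i=1}^r x_i^2,\qquad p(x)^2=\sum_{i=1}^r s_i^2x_i^2,\qquad s_i>0 .$$
Put $R:=10^6r^2$. For $\phi\in2^{\mathbb Z}$ define
$$U_\phi:=\{u\notin S_1\cup S_2:\ \phi\le\phi_u<2\phi\},\qquad d_\phi:=\#\{i:\ \phi/R\le s_i\le R\phi\}.$$
We have $\sum_\phi d_\phi\le r(2\log R+1)$ and $\sum_\phi|U_\phi|\ge m-24r$. Let $C_1$ be a large absolute constant. If $C_0$ is large in terms of $C_1$, some $\phi$ satisfies
$$|U_\phi|>C_1\,d\,\min\{d^{1/2},k^{1/3}\},\qquad d:=d_\phi .\tag{3}$$
Fix this $\phi$, and let $P$ project onto the corresponding $d$ coordinates. Let $S_3$ be a spanner of $(Ph_u)_{u\in U_\phi}$ with norm $e$. Put $U:=U_\phi\setminus S_3$ and $n:=|U|\ge1$. If $d=0$, then $S_3$ is empty and all terms below involving $t$ are omitted.

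**Step 2: amplifying the spanners.** Set
$$t_v:=1+\frac{\phi}{120\,r\,\phi_v}\quad(v\in S_1),\qquad t_v:=t:=\frac{n}{240\,d}\quad(v\in S_3).$$
By (3), $t\ge1$. Replace $b_v$ by $b_v/t_v$ for these indices. This preserves the matrix in (2) and adds at most $\phi/10+n\phi/10$ to the cost.

Let $\pi(x)$ be the least $\ell_1$ norm of coefficients expressing $x$ through the vectors $t_vh_v$ with $v\in S_1\cup S_2\cup S_3$. By changing the outgoing weights of these indices, we can add $x$ to any column of the matrix at cost at most $\pi(x)$.

For $u\in U_\phi$ write $(I-P)h_u=h^-+h^+$, where $h^-$ holds the coordinates with $s_i<\phi/R$ and $h^+$ those with $s_i>R\phi$. Then
$$p(h^-)\le\frac{\phi}{R}\,q(h_u)\le\frac\phi R,\qquad q(h^+)\le\frac{p(h_u)}{R\phi}\le\frac2R .$$
Express $h^-$ through $S_1$, using $t_v\phi_v\ge\phi/(120r)$, and $h^+$ through $S_2$. This gives
$$\pi\big((I-P)h_u\big)\le122\,r\sqrt{12r}/R .$$

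Now let $x=\sum_{u\in U_\phi}c_uh_u$. Write $Px=\sum_{v\in S_3}\alpha_vPh_v$ with $\|\alpha\|_1\le\sqrt{12d}\,e(Px)\le\sqrt{12r}\,\|c\|_1$. Since
$$x=\sum_v\alpha_vh_v-\sum_v\alpha_v(I-P)h_v+\sum_uc_u(I-P)h_u ,$$
the choice of $R$ yields
$$\pi(x)\le\frac{\sqrt{12d}}{t}\,e(Px)+\frac{\|c\|_1}{40}.\tag{4}$$

**Step 3: sampling and repairing.** Let $\xi_u$, $u\in U$, be pairwise independent Bernoulli variables of mean $1/16$. Set $t_u:=4\xi_u$ and $b'_u:=4\xi_ub_u$. The cost changes by $\sum_{u\in U}(8\xi_u-2)\phi_u$, whose mean is at most $-\frac32n\phi$.

Column $l$ of the matrix now lacks
$$x_l=\sum_{u\in U}(1-16\xi_u)\,b_{ul}\,h_u ,$$
and we restore it exactly through the spanners. The variables $1-16\xi_u$ are centered and uncorrelated, with variance $15$ and mean absolute value below $2$. Since $e$ is Euclidean and $e(Ph_u)\le1$,
$$\sum_{l=1}^k\mathbb E\,e(Px_l)\le4\sum_{l=1}^k\Big(\sum_{u\in U}b_{ul}^2\Big)^{1/2}\le8\phi\sqrt{n\min\{n,k\}} .$$
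The last step uses $\|\cdot\|_2\le\|\cdot\|_1$ for the first term of the minimum and Cauchy–Schwarz for the second. By (4), the expected cost of the repair is at most
$$O\Big(d^{3/2}\sqrt{\min\{n,k\}/n}\Big)\,\phi+\frac{n\phi}{10}.$$
By (3), $n>(C_1-12)\,d\min\{d^{1/2},k^{1/3}\}$. So the first term is at most $n\phi/10$ when $C_1$ is large.

Our upper bound on the total change of cost thus has mean at most $(-\frac32+\frac4{10})n\phi<0$. Choose an outcome for which it is negative. In that outcome some $\xi_u$ is zero, because all other contributions to the bound are non-negative. □

**The pruning procedure.** We count arithmetic operations on reals and treat symmetric eigendecomposition as a primitive. The proof above then runs in deterministic polynomial time. The representations it uses are least-squares solutions, and pairwise independence needs only a sample space of size $O(n^2)$.

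Span-Trim repeatedly performs the first applicable step among the following.

1. Delete an active hidden neuron that has zero activation or no outgoing weight.
2. If $m_j>B(r_j,m_{j+1})$ for some $j$, balance layer $j$ and apply Lemma 1.
3. If the support of a column $w$ of $W^{(j)}$ carries a vector $\delta\ne0$ with $X^{(j-1)}\delta=0$, choose its sign so that $\langle\operatorname{sign}w,\delta\rangle\le0$, and move $w$ along $\delta$ until an entry vanishes.

**Theorem 3** (Span-Trim). *Given any network, Span-Trim returns in polynomial time a network with the same training outputs and no larger $\ell_1$ norm. The result has $m_j\le B(r_j,m_{j+1})$ in every hidden layer, and fan-in at most $r_{j-1}$ in every layer $j$.*

*Proof.* Each step preserves the outputs and does not increase the norm. Steps 1 and 2 reduce the number of active neurons. Step 3 removes a connection and activates no neuron. So there are polynomially many steps, and the stated bounds hold when no step applies. □

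## 5 HARD INSTANCES

This section proves Theorem 2. All data sets below have at most $N$ samples.

An *optimal interpolant* is a network of least $\ell_1$ norm, over all hidden widths, that fits the targets exactly. By Theorems 1 and 3, one exists whenever some interpolant does, and each has at most $M$ active neurons per hidden layer. We can therefore regard them all as networks of hidden width $M$, and extract convergent subsequences.

### 5.1 A FACTORIZATION PROBLEM

**Definition 2** (Factorization). *A factorization of $Z\in\mathbb R^{n\times K}$ is a finite sum $Z=\sum_u\tau_ua_u^T$ with $\tau_u\in[-1,1]^n$ and $a_u\in\mathbb R^K$. Its cost is $\sum_u\psi_u$, where $\psi_u:=\|a_u\|_1^{1/2}$. Its size is the number of non-zero $a_u$.*

A factorization of size above $B(n,\infty)$ can be made both smaller and cheaper. Indeed, terms with $\tau_u=0$ can be dropped. Otherwise apply Lemma 1 to $h_u=\psi_u\tau_u$ and $b_u=a_u/\psi_u$, take $a'_u=t_u\psi_ub'_u$, and use the AM–GM inequality. Hence optimal factorizations exist and have size at most $B(n,\infty)$. Padded to a fixed length, they form a compact set.

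**Lemma 2** (Hard Matrices). *There is $c_1>0$ such that, whenever $n\geq1$ and $K\ge n^{3/2}\log(2n)$, some $Z\in\mathbb R^{n\times K}$ has all its optimal factorizations of size at least $c_1n^{3/2}\log(2n)$.*

The proof is in the supplementary material.

### 5.2 ONE HIDDEN LAYER

**Lemma 3** (Shallow Instance). *For $1\le n\le N$ and $K\ge1$ there exist:*

- *a non-negative matrix $X$ with at most $8n$ rows and $2n+2$ columns, one column being constant with value at least $1$;*
- *a matrix $\Delta$ with $\Delta X=0$;*
- *a two-layer network $(U^*,V^*)$, of norm $\kappa$, whose output $Y=[XU^*]_+V^*$ is entrywise positive.*

*They have the following property. Every $(U,V)$ with at most $M$ hidden neurons, norm at most $\kappa$, and $\Delta[XU]_+V=\Delta Y$ has at least $c_2\,\mu(n,K)$ hidden neurons of fan-in at least $n$. Here $c_2>0$ is absolute.*

*Proof.* Let $n_0\le n$ be the largest integer with $n_0^{3/2}\log(2n_0)\le K$, and put $p:=\lfloor n/n_0\rfloor$. Take $Z\in\mathbb R^{n_0\times K}$ from Lemma 2. Let $\mathrm{OPT}$ be its optimal cost, and let $s$ be the least size of an optimal factorization. Then
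$$ps\ge\tfrac12c_1\,n\sqrt{n_0}\,\log(2n_0)\ge c_2\,\mu(n,K),$$
because either $n_0=n$ or $K=\Theta(n_0^{3/2}\log(2n_0))$. We will force $ps$ neurons of fan-in at least $n$.

**Choice of a factorization.** Let $F(\xi)$ be the maximum of $\sum_u|\langle a_u,\xi\rangle|$ over the optimal factorizations of $Z$. This is a finite convex function on $\mathbb R^K$, so we can fix a point $\xi$ where it is differentiable. Every optimal factorization attaining $F(\xi)$ satisfies
$$a_u\ne0\ \Longrightarrow\ \langle a_u,\xi\rangle\ne0 .\tag{5}$$
Otherwise $\sum_u|\langle a_u,\cdot\rangle|$ would have two subgradients at $\xi$, and both would be subgradients of $F$. Fix one such factorization $(\tau_u^*,a_u^*)$, and put $\sigma_u:=\operatorname{sign}\langle a_u^*,\xi\rangle$.

**The inputs.** Let $\Lambda$ be large. The samples come in groups of four, called *probes*, and are indexed within a probe by $t=0,1,2,3$. There is a position feature and a constant feature equal to $\Lambda^3$. Each probe also has a private feature that vanishes on all other probes.

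- The *block probe* $(b,i)\in[p]\times[n_0]$ has position $\Lambda^2b+t$ and private feature $\Lambda$.
- The *common probe* $l\in[n]$ has position $10l+t$ and private feature $\Lambda^3$.

Let $\Delta$ take the third difference $f(3)-3f(2)+3f(1)-f(0)$ on each probe. Then $\Delta X=0$.

A neuron with position weight $w_0$ has pre-activation $z+tw_0$ on a probe, where the offset $z$ depends on the probe. The third difference of its activation is
$$\big[|w_0|-|z+2w_0|\big]_+-\big[|w_0|-|z+w_0|\big]_+ .\tag{6}$$
This has absolute value at most $|w_0|$, and it vanishes unless $|z|<3|w_0|$. If $w_0>0$, $\tau\in[-1,1]$ and $z=-(3+\tau)w_0/2$, it equals $\tau w_0$.

**The planted network.** For each block $b$ and each $u$ with $a_u^*\neq0$, create a neuron with position weight $\psi=\|a_u^*\|_1^{1/2}$, constant-feature weight $-\psi b/\Lambda$, and outgoing vector $a_u^*/\psi$. Give it zero private weights on the other blocks, so that (6) vanishes there. Private weights of size $O(1/\Lambda)$ make (6) equal to $\psi\tau_u^*$ on block $b$, and to $\psi\sigma_u$ on every common probe.

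The outputs so far are $O(\Lambda^2)$. Add one neuron that reads only the constant feature, with that weight and all its outgoing weights equal to $\Lambda^{-1/4}$. It adds $\Lambda^{5/2}$ to every output, which makes $Y$ positive.

The total norm is $\kappa=2p\,\mathrm{OPT}+o(1)$ as $\Lambda\to\infty$. The matrix $\Delta Y$ does not depend on $\Lambda$. It equals $Z$ on each block and $p\sum_u\sigma_ua_u^{*T}$ on each common probe.

**Competing networks.** Suppose that counterexamples $(U,V)$ exist along a sequence $\Lambda\to\infty$. For a neuron $u$ with incoming weights $w_u$, position weight $w_{0u}$ and outgoing weights $v_u$, put
$$a_u:=|w_{0u}|\,v_u,\qquad \tau_u:=\Delta[Xw_u]_+/|w_{0u}|,$$
with $\tau_u:=0$ if $w_{0u}=0$. The entries of $\tau_u$ lie in $[-1,1]$. Pass to a subsequence on which all $a_u$ and $\tau_u$ converge. By AM–GM, the limits satisfy
$$\sum_u\tau_ua_u^T=\Delta Y,\qquad\sum_u\|a_u\|_1^{1/2}\le p\,\mathrm{OPT}.$$

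If the limit $a_u$ is non-zero, then $|w_{0u}|$ stays bounded away from zero. The offsets of $u$ on two different blocks then differ by at least $\Lambda^2|w_{0u}|-O(\Lambda)>6|w_{0u}|$. So $\tau_u$ is non-zero on at most one block. Assign $u$ to that block, or to block 1 if there is none. Each block receives a factorization of $Z$, and the cost bound makes all $p$ of them optimal. In particular, at least $ps$ of the limits $a_u$ are non-zero.

Pairing the row of a common probe $l$ with $\xi$ gives
$$pF(\xi)=\sum_u\tau_{ul}\langle a_u,\xi\rangle\le\sum_u|\langle a_u,\xi\rangle|\le pF(\xi).$$
So each of the $p$ factorizations attains $F(\xi)$. By (5), $|\tau_{ul}|=1$ whenever $a_u\ne0$.

For large $\Lambda$, these neurons therefore have (6) non-zero on every common probe. If such a neuron had zero private weight on two common probes, its two offsets would differ by at least $10|w_{0u}|$, which is impossible. It thus has at least $n-1$ non-zero private weights, and $w_{0u}\neq0$. This contradicts the choice of $(U,V)$, so every sufficiently large $\Lambda$ works. □

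### 5.3 ARBITRARY DEPTH

To keep extra layers from helping, we add samples that force the network to contain heavy disjoint paths. A *chain network* consists of $d$ vertex-disjoint paths with positive weights, the $k$-th joining input $k$ to output $k$, and has no other non-zero weight.

**Lemma 4** (Forcing Chains). *For $J\ge2$ and $0\le d\le N$, there is a positive diagonal $d\times d$ matrix $D$ such that every optimal interpolant of the data set $(I_d,D)$ is a chain network.*

By AM–GM, all weights on chain $k$ then equal $D_{kk}^{1/J}$. Let $\kappa_0$ be the norm of this network. We first record a consequence of the lemma for a given $d$. It is used both in the induction and afterwards.

**Perturbing the chains.** Consider data sets of fixed dimensions, indexed by a sequence $\varepsilon\to0$. Assume that each contains the samples $e_1,\dots,e_d$, padded with zero features, and that their first $d$ target coordinates are given by $D$. Assume also that each has an interpolant of norm at most $\kappa_0+\varepsilon\kappa$.

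Let $W_\varepsilon$ be optimal interpolants. Any limit point fits $(I_d,D)$ on its first $d$ inputs and outputs and has norm at most $\kappa_0$, so it is the chain network. Pass to a convergent subsequence. Let $\zeta$ be the total absolute weight of the non-chain edges of $W_\varepsilon$ that touch a chain, and let $\eta$ be that of the remaining non-chain edges.

The output of a ReLU network is a sum over paths of products of weights, each multiplied by its input and by a gate in $\{0,1\}$. A path from input $k$ to output $k$, other than chain $k$, must leave that chain and return to it. It therefore uses two edges counted in $\zeta$. So the product of the weights on chain $k$ is at least $D_{kk}-O(\zeta^2)$. By AM–GM, the chains have total norm at least $\kappa_0-O(\zeta^2)$. Since $\zeta\to0$,
$$\eta+(1-o(1))\,\zeta\le\varepsilon\kappa .\tag{7}$$

*Proof of Lemma 4.* The case $d=0$ is trivial. Given $D$ for $d$, consider $\operatorname{diag}(D,\varepsilon^J)$. Then (7) holds with $\kappa=J$. On the new sample, let $\alpha_j$ be the largest value of a chain vertex in layer $j$ (zero if $d=0$), and let $\beta_j$ be the largest value of any other vertex. Thus $\alpha_0=\alpha_J=0$, $\beta_0=1$ and $\beta_J=\varepsilon^J$.

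We claim that $\alpha_j\le\beta_j/2$ for all $j$. Suppose $\alpha_j>\beta_j/2$ for some $j<J$. The chain weights are bounded below and the other weights are $o(1)$, so $\alpha_{j+1}=\Omega(\alpha_j)$ and $\beta_{j+1}=o(\alpha_j)$. The strict inequality thus propagates to layer $J$, contradicting $\alpha_J=0$.

Let $\eta_j$ and $\zeta_j$ be the parts of $\eta$ and $\zeta$ that lie in $W_\varepsilon^{(j)}$. The claim gives $\beta_j\le(\eta_j+\zeta_j/2)\beta_{j-1}$. Multiplying over $j$ and applying AM–GM gives $\eta+\zeta/2\ge J\varepsilon$. For small $\varepsilon$, comparison with (7) forces $\zeta=0$, $\eta_j=\varepsilon$ and $\beta_j=\varepsilon\beta_{j-1}$.

Hence in each layer a single vertex receives all the non-chain weight, with positive sign, from the corresponding vertex of the previous layer. These edges form a new chain. The sequence and the interpolants were arbitrary, so every sufficiently small $\varepsilon$ works. □

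*Proof of Theorem 2.* Put $n:=\lfloor(N-4)/12\rfloor$. We first construct a data set for which every optimal interpolant has a hidden layer with $\Omega(\mu(N,K))$ neurons of fan-in at least $n$. For $J=2$ this is Lemma 3.

For $J\ge3$ we attach the network $(\varepsilon U^*,\varepsilon V^*)$ of Lemma 3 to the chain network of Lemma 4, and take the outputs of the combined network as targets. Its norm is $\kappa_0+\varepsilon\kappa$, so (7) applies. In each of two cases we extract from $W_\varepsilon$ a two-layer network $(U_\varepsilon,V_\varepsilon)$ of norm at most $\kappa+o(1)$. We write $(U,V)$ for a limit point.

**Case $K\le4n+4$.** Use $d=K$ chains and Lemma 3 with $K$ outputs. Append the columns of $X$ as new features, and add a sample $(-1,\dots,-1,x)$ for each row $x$ of $X$. The attached network reads the new features and feeds the chain neurons of layer 2. The targets on the new samples are $\varepsilon^2YD^{(J-2)/J}$.

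In $W_\varepsilon$, the chain neurons of layer 1 are zero on the new samples. For the other neurons of layer 1, the $d$ old features are constant on these samples. Their weights can be absorbed into the constant column of $X$ without increasing the norm or the fan-in. Let $\varepsilon U_\varepsilon$ be the resulting incoming weights, and let $\varepsilon V_\varepsilon$ be the weights from these neurons to the chains.

On the new samples, the chain neurons of layer 2 have activations $\varepsilon^2\big[[XU_\varepsilon]_+V_\varepsilon\big]_+$. The other activations in that layer are $O(\varepsilon^2)$, and the later layers converge to the chains. Dividing the outputs by $\varepsilon^2$ and passing to the limit gives $\big[[XU]_+V\big]_+=Y$. Since $Y$ is positive, $[XU]_+V=Y$.

**Case $K>4n+4$.** Put $d=2n+2$, and use Lemma 3 with $K-d\ge K/2$ outputs. Pad $X$ with zero columns to width $d$, which preserves the conclusion of that lemma. Add the rows of $XD^{-(J-2)/J}$ as samples. Since $X\ge0$, the chains deliver $X$ at layer $J-2$. The attached network reads that layer and feeds $K-d$ new outputs. The targets on the new samples are $(XD^{2/J},\ \varepsilon^2Y)$.

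Consider the non-chain neurons of $W_\varepsilon$ in layer $J-1$. Let $\varepsilon U_\varepsilon$ be their weights from the chains, and let $\varepsilon V_\varepsilon$ be their weights to the new outputs. On the new samples, layer $J-2$ converges to $X$ on the chains and to zero elsewhere. So these neurons have activations $\varepsilon([XU_\varepsilon]_++o(1))$.

Let $H$ be the chain activations in layer $J-1$ on the new samples. Let $A$ and $A'$ be the weights from these chain neurons to the old and new outputs. Exact fitting says that
$$HA+O(\varepsilon^2)=XD^{2/J},\qquad HA'+\varepsilon^2\big([XU_\varepsilon]_+V_\varepsilon+o(1)\big)=\varepsilon^2Y .$$
Here $A\to D^{1/J}$ and $A'=O(\varepsilon)$. Since $\Delta X=0$, the first equation gives $\Delta H=O(\varepsilon^2)$. Applying $\Delta$ to the second and dividing by $\varepsilon^2$ then gives $\Delta[XU]_+V=\Delta Y$.

In both cases Lemma 3 applies to $(U,V)$. Non-zero entries of the limit are eventually non-zero along the subsequence. The sequence and the interpolants were arbitrary, so for small $\varepsilon$ every optimal interpolant has the required layer. Fix such an $\varepsilon$. We have used at most $12n+4\le N$ samples, and we pad with zero samples having zero targets.

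**Passing to objective (1).** By Theorem 1, it suffices to consider hidden width $M$. The networks having the required layer form an open set $\mathcal O$, which contains all optimal interpolants. Let $\kappa^*$ be the norm of these interpolants. A minimizer of (1) has norm at most $\kappa^*$ and loss at most $\lambda\kappa^*$. Its limit points as $\lambda\to0$ are therefore optimal interpolants, so all minimizers lie in $\mathcal O$ for small $\lambda$.

Finally, fix such a $\lambda$. Along any sequence of data sets converging to ours, the minimizers are bounded, and their limit points are minimizers for our data set. They too eventually lie in $\mathcal O$. □

## 6 CONCLUSION

The $\ell_1$ penalty prunes a ReLU network to hidden layers whose size depends only on the number of samples, with no hypothesis on the solution. The worst case is $\Theta(N^{3/2}\log N)$ neurons and $\Theta(N^{5/2}\log N)$ connections at every depth, and Span-Trim reaches these sizes without solving the non-convex problem.

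The results concern global minimizers and the output of Span-Trim, not arbitrary stationary points. Span-Trim preserves predictions on the training set only, and the hard instances use widely separated scales. For $J\ge3$ and few outputs, a gap remains between the lower bound of Theorem 2 and the recursion of Theorem 1.

## REFERENCES

Alireza Aghasi, Afshin Abdi, Nam Nguyen, and Justin Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. In *Advances in Neural Information Processing Systems*, 2017.

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript under double-blind review.

Francesca Bartolucci, Ernesto De Vito, Lorenzo Rosasco, and Stefano Vigogna. Neural reproducing kernel Banach spaces and representer theorems for deep networks. *arXiv:2403.08750*, 2024.

Alexander Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

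Joshua Batson, Daniel Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

Elad Hazan, Zohar Karnin, and Raghu Meka. Volumetric spanners: An efficient exploration basis for learning. In *Conference on Learning Theory*, 2014. *arXiv:1312.6214*.

Daniel Hsu, Sham Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

Arthur Jacot, Eugene Golikov, Clément Hongler, and Franck Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. In *Advances in Neural Information Processing Systems*, 2022.

Julia Nakhleh and Robert Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. *arXiv:2505.21791*, 2025.

Julia Nakhleh and Robert Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. *arXiv:2607.05546*, 2026.

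Behnam Neyshabur, Ryota Tomioka, and Nathan Srebro. Norm-based capacity control in neural networks. In *Conference on Learning Theory*, 2015.

Greg Ongie and Rahul Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. *arXiv:2606.14954*, 2026.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Thiago Serra, Abhinav Kumar, and Srikumar Ramalingam. Lossless compression of deep neural networks. *arXiv:2001.00218*, 2020.

Joseph Shenouda, Rahul Parhi, Kangwook Lee, and Robert Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *Journal of Machine Learning Research*, 25, 2024.

Ryan Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

Murad Tukan, Loay Mualem, and Alaa Maalouf. Pruning neural networks via coresets and convex geometry: Towards no assumptions. *arXiv:2209.08554*, 2022.

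## SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 2

Appending zero columns does not change the sizes of optimal factorizations. For bounded $n$, any non-zero $Z$ works once $c_1$ is small. So assume that $n$ is large.

Let $\gamma>0$ be a small absolute constant, and put
$$m:=\lfloor\gamma n^{3/2}\rfloor,\qquad T:=\lfloor(\log n)/100\rfloor .$$
The columns of $Z$ form groups $G_0,\dots,G_T$ of $m$ columns each. Column $i\in G_\ell$ is $4^{-\ell}\sqrt n\,y_i$, where $y_i\in\{\pm n^{-1/2}\}^n$ will be chosen at random. Using one term per column gives a factorization of cost
$$\Phi:=m\sum_{\ell=0}^T2^{-\ell}\le2m .$$
We show that every optimal factorization has size at least $(T+1)m-o(m)$.

Let $g(x):=\min\{x^{1/4},x^{3/4}\}$, which is increasing and concave. For a row vector $c$ define
$$\omega_\ell(c):=\frac mn\;g\Big(\frac{\sqrt n}{m}\sum_{i\in G_\ell}|c_i|\Big).$$
Below, $C$ denotes absolute constants that do not depend on $\gamma$. Constants in $O(\cdot)$ may depend on $\gamma$.

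### A.1 RANDOM COLUMNS ARE INCOMPRESSIBLE

**Lemma 5.** *The $y_i$ can be chosen so that the following holds. Let $\ell\le T$ and $G=G_0\cup\dots\cup G_\ell$. Let $(\tau_u,c_u)_{u\in I}$ be any finite family with $\|\tau_u\|_2\le1$. For every partition $I=I_1\cup I_2$ and every $\eta\in(0,1]$,*
$$\sum_{i\in G}\Big(1-\Big\|y_i-\sum_{u\in I}c_{ui}\tau_u\Big\|_2^2\Big)\le(1+\eta)|I_1|+2|I_2|+\frac C\eta\,\mathcal D(I_1)+C\,\mathcal D(I_2),$$
*where*
$$\mathcal D(I'):=\frac{(T+2)(|I'|+1)}n+\sum_{u\in I'}\sum_{\ell'\le\ell}\omega_{\ell'}(c_u).$$

*Proof.* **Counting.** For $0<s<1$ we have $\sum_{z\in\mathbb Z^m}s^{\|z\|_1}=\big(\frac{1+s}{1-s}\big)^m$. Take $s=x/(1+x)$ with $x=k/m$. Then the number of $z$ with $\|z\|_1=k\geq1$ is at most
$$(1+2x)^m(1+1/x)^{xm}\le e^{6m\,g(x)},$$
where we used $\ln(1+y)\le\min\{y,4y^{1/4}\}$. Also $m\,g(k/m)\ge k^{1/4}$. Hence, for a large absolute constant $C_2$,
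$$\sum_{z\in\mathbb Z^m}e^{-C_2m\,g(\|z\|_1/m)}\le2 .$$

For an integer matrix $A$ with $h\ge0$ rows and column set $G$, define
$$\mathcal L(A):=(T+2)(h+1)+\sum_{u=1}^h\sum_{\ell'\le\ell}m\,g\Big(\frac1m\sum_{i\in G_{\ell'}}|A_{ui}|\Big).$$
Summing over $\ell$, over $A$, and over an index $h_1\in\{0,\dots,h\}$ gives
$$\sum e^{-C_2\mathcal L(A)}\le(T+1)\sum_{h\ge0}(h+1)\,2^{(T+1)h}\,e^{-C_2(T+2)(h+1)}<1 .\tag{8}$$

**Concentration.** We use the following case of the inequality of Hsu et al. (2012). *If $\sigma$ is a vector of independent uniform signs and $\Pi$ is an orthogonal projection of rank $\nu$, then for $x>0$,*
$$\Pr\big[\|\Pi\sigma\|_2^2>\nu+2\sqrt{\nu x}+2x\big]\le e^{-x}.$$

Choose the $y_i$ independently and uniformly, and let $Y_G$ have columns $y_i$, $i\in G$. For a fixed orthogonal projection $Q$ of rank $\rho$ on $\mathbb R^G$, apply the inequality with $\nu=n\rho$. With probability at least $1-e^{-x}$,
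$$\|Y_GQ\|_F^2\le(1+\eta)\rho+\frac{3x}{\eta n}\qquad\text{for all }\eta\in(0,1].\tag{9}$$

Let $Q(A,h_1)$ project onto the part of the row space of $A$ that is orthogonal to its first $h_1$ rows. By (8), we can fix the $y_i$ so that (9) holds for every $Q(A,h_1)$, with $x=C_2\mathcal L(A)$.

Suppose the rows of $A$ are indexed by $I$, with those in $I_1$ coming first and forming the matrix $A_1$. The projection onto the row space of $A$ is the orthogonal sum $Q=Q(A_1,0)+Q(A,|I_1|)$. For any matrix $\Gamma$ we have $\|Y_G-\Gamma A\|_F^2\ge|G|-\|Y_GQ\|_F^2$. Apply (9) to both summands, with $\eta=1$ for the second:
$$|G|-\|Y_G-\Gamma A\|_F^2\le(1+\eta)|I_1|+2|I_2|+\frac{3C_2}{n}\Big(\frac{\mathcal L(A_1)}\eta+\mathcal L(A)\Big).\tag{10}$$

**Rounding.** Let $\Gamma$ have columns $\tau_u/\sqrt n$. Obtain $A_{ui}$ by rounding $\sqrt n\,c_{ui}$ to an adjacent integer, independently and without bias. Then
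$$\mathbb E|A_{ui}|=\sqrt n\,|c_{ui}|,\qquad\operatorname{Var}A_{ui}\le\min\{1,\sqrt n\,|c_{ui}|\}\le g(\sqrt n\,|c_{ui}|).$$
By concavity of $g$,
$$\mathbb E\|Y_G-\Gamma A\|_F^2\le\sum_{i\in G}\Big\|y_i-\sum_uc_{ui}\tau_u\Big\|_2^2+\mathcal D(I).$$
Concavity also gives $\mathbb E\,\mathcal L(A_1)\le n\mathcal D(I_1)$ and $\mathbb E\,\mathcal L(A)\le n\mathcal D(I)$. Take expectations in (10) and use $\mathcal D(I)\le\mathcal D(I_1)+\mathcal D(I_2)$. □

### A.2 OPTIMAL FACTORIZATIONS ARE LARGE

Take an optimal factorization of $Z$ and drop the terms with $a_u=0$. Its size $s$ is at most $B(n,\infty)=O(m\log n)$, and $\sum_u\psi_u\le\Phi$. Divide each $\tau_u$ by $\sqrt n$, and put $c_{ui}:=4^\ell a_{ui}$ for $i\in G_\ell$. Then $\|\tau_u\|_2\le1$ and $y_i=\sum_uc_{ui}\tau_u$.

Call $u$ *heavy* if $\psi_u>n^{1/4}$, and *light* otherwise. Let $H:=\sum_{u\text{ heavy}}\psi_u$. There are at most $2mn^{-1/4}$ heavy terms. The main step is to show that $H$ is negligible.

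**The error terms.** Put $x_u:=\sqrt n\,\psi_u^2/m$. Then $\omega_\ell(c_u)\le\frac mn\,g(4^\ell x_u)$ and $\frac mn\sqrt{x_u}\le\sqrt\gamma\,\psi_u$. Summing geometric series gives
$$\sum_{\ell=0}^T2^{-\ell}\omega_\ell(c_u)\le\sqrt\gamma\,\psi_u\sum_{\ell=0}^T\min\big\{(4^\ell x_u)^{1/4},(4^\ell x_u)^{-1/4}\big\}\le C\sqrt\gamma\,\psi_u\min\big\{1,(4^Tx_u)^{1/4}\big\}.\tag{11}$$
For light $u$ we have $4^Tx_u=O(n^{-0.48})$, so the right side is $O(n^{-0.12}\psi_u)$.

For $\theta\ge0$ define
$$I_\theta:=\{u:\psi_u>\theta\},\qquad d_i(\theta):=\min\Big\{1,\Big\|y_i-\sum_{u\in I_\theta}c_{ui}\tau_u\Big\|_2\Big\}.$$
Apply Lemma 5 to $I_\theta$, with the light terms as $I_1$, the heavy terms as $I_2$, and $\eta=n^{-0.05}$. Before doing so, set the coefficients to zero in every column whose residual exceeds 1. This makes that residual equal to 1 and increases no $\omega_\ell$. We obtain, for all $\theta$ and $\ell$,
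$$\sum_{\ell'\le\ell}\ \sum_{i\in G_{\ell'}}\big(1-d_i(\theta)^2\big)\le|I_\theta|+\sum_{\ell'\le\ell}E_{\ell'},\tag{12}$$
where the numbers
$$E_\ell:=C\sum_{u\text{ heavy}}\omega_\ell(c_u)+\frac C\eta\sum_{u\text{ light}}\omega_\ell(c_u)+\mathbf 1_{\ell=0}\Big(\eta s+2mn^{-1/4}+\frac{C(T+2)(s+2)}{\eta n}\Big)$$
do not depend on $\theta$. By (11),
$$\sum_\ell2^{-\ell}E_\ell\le C\sqrt\gamma\,H+O(mn^{-0.04}).\tag{13}$$

**Heavy terms are negligible.** For $\theta>0$, the weights $w_\ell:=\min\{1,4^{-\ell}/\theta^2\}$ are non-increasing in $\ell$ and at most 1. Abel summation of (12) gives
$$\sum_\ell w_\ell\,(m-E_\ell)\le|I_\theta|+\sum_\ell w_\ell\sum_{i\in G_\ell}d_i(\theta)^2 .$$
Since $d_i(\theta)^2\le d_i(\theta)\le\sum_{u\notin I_\theta}|c_{ui}|$, the last sum is at most $\theta^{-2}\sum_{u\notin I_\theta}\psi_u^2$. Therefore
$$\sum_\ell(m-E_\ell)\min\Big\{1,\frac{4^{-\ell}}{\theta^2}\Big\}\le\sum_u\min\Big\{1,\frac{\psi_u^2}{\theta^2}\Big\}.$$

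Integrate this over $0<\theta<n^{1/4}$, using $\int_0^\infty\min\{1,\psi^2/\theta^2\}\,d\theta=2\psi$. On the right, a heavy term contributes only $n^{1/4}\le\psi_u$, so the integral is at most $2\Phi-H$. On the left, the integral is at least $2\Phi-2mn^{-1/4}-2\sum_\ell2^{-\ell}E_\ell$. With (13) this gives
$$H\le2C\sqrt\gamma\,H+O(mn^{-0.04}).$$
Fix $\gamma$ so that $2C\sqrt\gamma\le1/2$. Then $H=O(mn^{-0.04})$.

**Counting the terms.** By (13) and $2^T\le n^{0.01}$, we now have $\sum_\ell E_\ell=O(mn^{-0.03})$. Take $\theta=0$ and $\ell=T$ in (12). All $d_i(0)$ vanish, so
$$s\ge(T+1)\,m-O(mn^{-0.03})\ge c_1n^{3/2}\log(2n).$$
The matrix $Z$ has $(T+1)m\le n^{3/2}\log(2n)$ columns, which completes the proof of Lemma 2. □
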